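# Distribution free testing of regression for every design. Many parameters and the best attainable power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khmaladze (2020) proposed a rotation of regression residuals intended to give their partial sum process a standard limit, for a fixed number $d$ of parameters and a convergent design. We construct a different, non-randomised rotation. For i.i.d. errors with finite variance it yields standard Brownian motion on $[0,1]^p$ along every sequence of linear designs with $n-d\to\infty$, and this condition is necessary. We also find the best local power, at normal errors, of any distribution free test for a given sequence of designs, and show that the rotated process attains it. The null limit is extended to nonlinear regression and to unknown unequal variances.

## 1. Introduction. A cautionary example with linear regression

Suppose that responses and covariates are connected by
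$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
and that we wish to test whether $m$ lies in a given family with a $d$-dimensional parameter. We condition on the covariates throughout. The goal is a one-to-one transformation of the residuals into a process whose null limit is always the same, and in which deviations from the model remain visible.

Martingale transformations of this kind are due to Stute, Thies and Zhu (1998) and Khmaladze and Koul (2004). Our starting point is the unitary transformation of Khmaladze (2020). His Propositions 2 and 3 state that partial sums of the rotated residuals converge to a standard projection of Brownian motion, if $d$ is fixed and both the empirical distribution $F_n$ of the covariates and the information matrix converge.

We remove all of these conditions. For linear models, Theorem 1 requires only $n-d\to\infty$. The ratio $d/n$ may tend to 1, and the leverages are arbitrary. A uniformly random rotation would also give such a null limit, but it would erase the alternatives. The other half of our result is therefore Theorem 4: the new process retains all the local information that a distribution free test can use.

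A straight line already shows why a new rotation is needed. Let $Y_i=\theta_0+\theta_1X_i+\epsilon_i$, with i.i.d. errors of variance 1. Put $r=(1,\dots,1)^T/\sqrt n$, and let $\tilde z$ and $\tilde r$ be the vectors $(X_i)$ and $(i/n)$, centred and normalised. Khmaladze applies to the residuals the reflection $I-2uu^T$, where $u=(\tilde z-\tilde r)/\|\tilde z-\tilde r\|$. Take
$$X_i=\frac in+a_i,\qquad a_i=\frac{b(i/n)}{\sqrt n}+\mathbb I_{(i=n)},\qquad b(t)=\sqrt5\,(6t^2-6t+1).$$
For large $n$ these covariates increase and lie in $[0,3]$. Their leverages are $O(1/n)$, and $F_n$ tends to the uniform law on $[0,1]$.

We have $\|a\|^2\to2$, $\langle a,r\rangle\to0$ and $\langle a,\tilde r\rangle\to0$. Let $P_0$ be the projector orthogonal to $r$ and $\tilde r$. The centred covariate vector is $c_n\tilde r+P_0a$ with $c_n\to\infty$, so $\|u-a/\sqrt2\|\to0$. With $f=n^{-1/2}(\mathbb I_{(X_i\le 1/4)})_i$, the rotated partial sum process at $x=1/4$ equals
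$$\langle (I-2uu^T)P_0f,\epsilon\rangle=\langle P_0f-\beta a,\epsilon\rangle+o_P(1),\qquad \beta=\int_0^{1/4}b(t)\,dt=\frac{3\sqrt5}{32}.$$
The last coordinate of $P_0f-\beta a$ tends to $-\beta$, and the others tend to zero uniformly. The limit is therefore a normal variable plus an independent copy of $-\beta\epsilon_1$. By Cramér's theorem it is normal only if the errors are normal.

Thus part (iii) of Propositions 1 and 2 in Khmaladze (2020) needs a further assumption, although the covariance statements are unaffected. A rotation can concentrate weight on a single error even when the design does not.

Results for growing dimension have so far restricted the model considerably. Tan, Guo and Zhu (2022) obtain a Brownian limit when $d^3\log^4n=o(n)$, and their transformed process detects alternatives only at distance $n^{-1/4}$. Tan, Tang and Zhu (2026) allow more covariates than observations, which we do not. They require $o(\sqrt n)$ active coefficients, sub-Gaussian data and a linearity condition on the covariates. Peterlin (2026) allows a large fitted span. He assumes either normal errors, or fourth moments, diffuse projected weights and a convergent covariance kernel, and he simulates critical values for the design at hand.

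Reduction to $n-d$ uncorrelated residuals is itself classical; see Theil (1965) and Brown, Durbin and Evans (1975). What matters here is which reduction is chosen. Section 2 gives the construction and its null limit. Section 3 treats nonlinear regression, Section 4 unequal variances, and Section 5 power.

## 2. Linear regression with an arbitrary design

Let
$$Y=\mathbf X\theta+\epsilon,$$
where $\mathbf X$ is any non-random matrix with $n$ rows and rank $d$. All objects may change with $n$. Let $V$ be the orthogonal complement of the columns of $\mathbf X$, let $N=n-d$ be its dimension, and let $P$ be the projector on $V$. The residuals are $\hat\epsilon=PY$. We use the following condition.

**(E)** For each $n$ the errors are independent and centred,
$$\Lambda(\tau):=\sup_{n,i}E\epsilon_i^2\,\mathbb I_{(|\epsilon_i|>\tau)}\to0\ \text{ as }\tau\to\infty,\qquad\text{and}\qquad \sup_n\sum_{i=1}^n|E\epsilon_i^2-1|<\infty .$$

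It holds for i.i.d. errors with mean 0 and variance 1, and it also lets a few variances differ from 1. Write $\bar\sigma^2=\sup_{n,i}E\epsilon_i^2$.

We first describe the standard system into which the residuals will be rotated. On $[0,1]$, let level $-1$ consist of the constant 1, and let level $l\ge0$ consist of the $2^l$ Haar functions on dyadic intervals of length $2^{-l}$. Fix $p\ge1$. Products of these functions form an orthonormal basis of $L_2[0,1]^p$.

Call the products with given levels $(l_1,\dots,l_p)$ a *block*. Each block has $2^s$ members for some $s\ge 0$, and at most $(s+2)^p$ blocks have this size. List the basis as $H_1=1,H_2,\dots$, block by block in order of non-decreasing size, and identify each block $B$ with its set of indices.

Put $S_j(x)=\int_{z\le x}H_j(z)\,dz$. Within a block, the $S_j$ are non-zero on disjoint sets and bounded by $|B|^{-1/2}$. This and the Cauchy–Schwarz inequality give
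$$\Big\|\sum_{j\in B}c_jS_j\Big\|_\infty\le|B|^{-1/2}\max_{j\in B}|c_j|,\qquad \Big\|\sum_jc_jS_j\Big\|_\infty\le\|c\|.\tag{1}$$
If $k$ is the last index of a block, put
$$\gamma_k=\sum_{B\text{ after }k}|B|^{-1/4}\sqrt{\log(2|B|)}.$$
Then $\gamma_k\to0$ as $k\to\infty$. For independent standard normal $\zeta_j$, the series $w=\sum_j\zeta_jS_j$ converges uniformly, almost surely, and is standard Brownian motion on $[0,1]^p$. This is the Lévy–Ciesielski construction (Ciesielski, 1961).

The rotation depends on two numbers $\delta$ and $J$, where $J$ is the last index of a block and
$$0<\delta\le1,\qquad J\le\delta^2N/4,\qquad \delta\to0,\qquad J\to\infty.\tag{2}$$
Such a choice exists for large $n$ whenever $N\to\infty$. A default is $\delta=N^{-1/4}$, with $J$ the largest block end not exceeding $N^{1/4}$.

We also choose any list of non-random vectors $g_1,g_2,\ldots\in\mathbb R^n$. These are the directions in which we look for deviations, typically $g_j=n^{-1/2}(\psi_j(X_i))_{i}$ for a complete system of functions $\psi_j$. Skip each $g_j$ whose projection $Pg_j$ lies in the span of the earlier projections. Let $G$ have the first $J$ remaining vectors as its columns, completed by coordinate vectors if necessary so that $PG$ has rank $J$.

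The first lemma replaces Gram–Schmidt orthogonalisation of $PG$ by a version in which no observation has a large weight.

**Lemma 1.** *There is an $n\times J$ matrix $Q$, given by (5) below, whose columns are orthonormal and lie in $V$, such that*

*(i) every row of $Q$ has norm at most $2\delta$;*

*(ii) $Q^TG$ is upper triangular;*

*(iii) for each $g$ in the column space of $G$ there is $s\in\mathbb R^n$ with*
$$\|s\|_1\le\sqrt J\,\delta^{-1}\|Pg\|\qquad\text{and}\qquad\|Q^Tg\|\ge\|P(g-s)\|.$$

The second lemma will give tightness with only two moments. For a subspace $W$ of dimension $k$ with projector $P_W$, put $\pi_i=(P_W)_{ii}/k$, so that $\sum_i\pi_i=1$. For $a\in W$ let
$$\kappa(a)=\sum_{i:\,\pi_i>0}a_i^4/\pi_i .$$

**Lemma 2.** *Any orthonormal basis of $W$ can be turned into one in which every vector has $\kappa\le7$, by at most $2k^2$ replacements of a pair $a,b$ by $(a+b)/\sqrt2,\ (a-b)/\sqrt2$.*

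Both lemmas are proved at the end of the section.

Apply Lemma 2 to the columns of $Q$, separately within each block, and call the results $v_1,\dots,v_J$. This changes neither the row norms nor the span of any block. Apply it once more to the orthogonal complement of these vectors in $V$, obtaining $v_{J+1},\dots,v_N$. The new residuals and their process are
$$\hat e_j=\langle v_j,\hat\epsilon\rangle,\quad j\le N,\qquad\qquad \hat w_{n,e}(x)=\sum_{j=1}^N\hat e_jS_j(x).\tag{3}$$
The function $\sum_j\hat e_jH_j$ is constant on the cells of a dyadic grid, and $\hat w_{n,e}$ is the interpolated partial sum process of its integrals over these cells.

**Theorem 1.** *Take any sequence of designs with $n-d\to\infty$ and any lists $(g_j)$. Suppose (E) and (2) hold. Then*

*(i) the map $\hat\epsilon\mapsto\hat e$ is an isometry of $V$ onto $\mathbb R^N$, and if all variances equal 1, then $E\hat e\hat e^T=I$ and*
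$$E\hat w_{n,e}(x)\hat w_{n,e}(y)=\sum_{j\le N}S_j(x)S_j(y)\to\prod_{k=1}^p\min(x_k,y_k);$$

*(ii) for every $n$ and every block end $k$,*
$$E\Big\|\sum_{k<j\le N}\hat e_jS_j\Big\|_\infty\le5\bar\sigma\gamma_k;$$

*(iii) $\hat w_{n,e}$ converges in distribution in $C[0,1]^p$ to $w$, and $\hat\sigma^2=\|\hat e\|^2/N\to1$ in probability.*

In particular, an unknown scale of the errors is removed by using $\hat w_{n,e}/\hat\sigma$.

Statement (i) follows from the orthonormality of the $v_j$, the equality $\hat e_j=\langle v_j,\epsilon\rangle$ and Parseval's identity.

For (ii), fix a block $B$ and ignore any indices above $N$. Its vectors come from a single application of Lemma 2, so they share the weights $\pi_i$. By Cauchy–Schwarz,
$$\sum_i\max_{j\in B}v_{ji}^2\le\sum_{i:\,\pi_i>0}\pi_i^{1/2}\Big(\sum_{j\in B}v_{ji}^4/\pi_i\Big)^{1/2}\le\sqrt{7|B|}.$$
Symmetrise the errors with independent random signs, and apply the maximal inequality for sub-Gaussian variables conditionally on $\epsilon$. This gives
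$$E\max_{j\in B}|\hat e_j|\le2\sqrt{2\log(2|B|)}\;E\Big(\sum_i\epsilon_i^2\max_{j\in B}v_{ji}^2\Big)^{1/2}\le5\bar\sigma|B|^{1/4}\sqrt{\log(2|B|)}.$$
Now use (1) and sum over the blocks after $k$.

For (iii), fix a block end $k$. Eventually $k\le J$. For a unit vector $c\in\mathbb R^k$, the vector $b=\sum_{j\le k}c_jv_j$ then has $\|b\|=1$ and, by Lemma 1(i), $\|b\|_\infty\le2\delta$. By (E), the variance of $\langle b,\epsilon\rangle$ is $1+O(\delta^2)$, and for $\eta>0$
$$\sum_iEb_i^2\epsilon_i^2\,\mathbb I_{(|b_i\epsilon_i|>\eta)}\le\Lambda\big(\eta/(2\delta)\big)\to0 .$$
Lindeberg's theorem shows that $(\hat e_j)_{j\le k}$ converges in distribution to $(\zeta_j)_{j\le k}$. By (ii), the rest of the series (3) is small for large $k$, uniformly in $n$. Hence $\hat w_{n,e}$ converges to $w$ (Billingsley, 1999, Theorem 3.2).

To treat $\hat\sigma$, write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon_i'$ is $\epsilon_i\mathbb I_{(|\epsilon_i|\le\tau)}$ minus its mean. Since $\operatorname{tr}P=\operatorname{tr}P^2=N$,
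$$E\|P\epsilon''\|^2\le N\Lambda(\tau),\qquad \operatorname{Var}\|P\epsilon'\|^2\le C\tau^4N,\qquad \big|E\|P\epsilon'\|^2-N\big|\le2N\Lambda(\tau)+O(1).$$
Letting $n\to\infty$ and then $\tau\to\infty$ gives $\|P\epsilon\|/\sqrt N\to1$ in probability. $\square$

Since the sequence of designs is arbitrary, the convergence is uniform over all designs and lists for which (2) holds with given $\delta$ and $J$.

The condition $n-d\to\infty$ cannot be weakened. Suppose $N\le N_0$ along a subsequence. Then the values at $N_0+1$ points of any process linear in $\hat\epsilon$ satisfy a linear relation whose coefficient vector has unit norm. Such a relation passes to the limit along a further subsequence, but $w$ satisfies none at distinct points of $(0,1]^p$.

The projections which appear as limits in Khmaladze (2020) are also available. Given orthonormal $r_1,\dots,r_q\in L_2[0,1]^p$, delete $H_1,\dots,H_q$ from their blocks before the construction. Let $K$ be a unitary operator with $KH_k=r_k$ for $k\le q$ and with $K-I$ of finite rank. Use the process $\int_{z\le x}K(\sum_j\hat e_jH_{j+q})\,dz$.

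The operator $K$ adds finitely many fixed continuous functions, each multiplied by a functional $\sum_j\hat e_j\langle H_{j+q},f\rangle$ with $f\in L_2$. The part of such a functional with $j>k$ has variance at most $\bar\sigma^2\sum_{j>k}\langle H_{j+q},f\rangle^2$, so the proof of (iii) still applies. The limit is the projection of $w$ orthogonal to $r_1,\dots,r_q$. For $p=q=1$ and $r_1=1$ it is the Brownian bridge.

We turn to the lemmas. Constraining the weights of a linear statistic to secure its normality is a device of Javanmard and Montanari (2014) and Armstrong, Kolesár and Kwon (2020). Bounding leverages by down-weighting a few rows appears in Cohen et al. (2014). The derivative of a log-determinant is used below as in Kiefer and Wolfowitz (1960). The steps in Lemma 2 resemble the varimax rotations of Kaiser (1958), with the opposite objective.

**Proof of Lemma 1.** Let the columns of $Z$ be an orthonormal basis of $V$. For $t\in[0,\infty)^n$ put $T=\operatorname{diag}(t)$ and
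$$P_t=Z\big(Z^T(I+T)Z\big)^{-1}Z^T .$$
Directly from the definition,
$$P(I+T)P_t=P,\qquad P_t(I+T)P_t=P_t,\qquad \frac{P}{1+\|t\|_1}\preceq P_t\preceq P.\tag{4}$$
Also $\partial P_t/\partial t_i=-p_ip_i^T$, where $p_i$ is the $i$-th column of $P_t$.

Choose $t$ to minimise
$$\Psi(t)=\log\det(G^TP_tG)+\delta^2\|t\|_1 .$$
A minimiser exists, since (4) gives $\Psi(t)\ge\Psi(0)-J\log(1+\|t\|_1)+\delta^2\|t\|_1$. Write $G^TP_tG=R^TR$ with $R$ upper triangular, and put $U=P_tGR^{-1}$, with rows $U_i$.

We have $\partial\Psi/\partial t_i=\delta^2-\|U_i\|^2$. Hence $\|U_i\|\le\delta$ for all $i$, with equality when $t_i>0$. By (4), $U^T(I+T)U=I$, so $U^TU\preceq I$. Taking traces gives $\delta^2\|t\|_1\le J$.

It remains to complete $U$ to an orthonormal system. Every $k$-dimensional subspace $W$ contains a unit vector with all coordinates at most $k^{-1/2}$ in absolute value. Indeed, an extreme point of $W\cap[-1,1]^n$ has at least $k$ coordinates equal to $\pm1$. Otherwise some non-zero vector of $W$ would vanish on those coordinates, and the point could be moved in both directions along it.

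Use this $J$ times to choose orthonormal vectors in $V$, orthogonal to the columns of $U$ and $PG$. At each step the available subspace has dimension at least $N-3J\ge N/4$. The matrix $\Omega$ of these vectors therefore has rows of squared norm at most $4J/N\le\delta^2$. Set
$$Q=U+\Omega\,(I-U^TU)^{1/2}.\tag{5}$$
Then $Q^TQ=I$, the rows of $Q$ have norm at most $2\delta$, and $Q^TG=U^TG=R$. This proves (i) and (ii).

For (iii), let $g=Ga$, $u=P_tg$ and $s=Tu$. By (4), $u=P(g-s)$ and
$$\|u\|^2+u^TTu=g^TP_tg=\|Ra\|^2=\|Q^Tg\|^2\le\|Pg\|^2 .$$
Thus $\|Q^Tg\|\ge\|P(g-s)\|$, and $\|s\|_1\le\|t\|_1^{1/2}(u^TTu)^{1/2}\le\sqrt J\,\delta^{-1}\|Pg\|$. $\square$

Only the first-order conditions on $t$ were used. If ordinary Gram–Schmidt orthogonalisation of $PG$ already has rows of norm at most $\delta$, one may take $t=0$, and $Q$ is that matrix.

**Proof of Lemma 2.** For any orthonormal basis of $W$ we have $\sum_b b_i^2=k\pi_i$. Hence each basis vector has $\kappa\le k$, and the total of $\kappa$ over the basis is at most $k^2$.

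Suppose $\kappa(a)>7$ for some basis vector $a$, and put $\chi(a,b)=\sum_ia_i^2b_i^2/\pi_i$. Then
$$\sum_{b\ne a}\chi(a,b)=k-\kappa(a)\le k-1,$$
so $\chi(a,b)\le1$ for some other basis vector $b$. Replacing this pair changes the total by
$$3\chi(a,b)-\tfrac12\big(\kappa(a)+\kappa(b)\big)<-\tfrac12 .$$
The total is non-negative, so at most $2k^2$ steps can occur. $\square$

## 3. Nonlinear parametric regression

Now let $Y_i=m_\theta(X_i)+\epsilon_i$ with $\theta\in\mathbb R^d$. Write $m_\theta$ for the vector of means and $\dot m_\theta$ for its Jacobian matrix, which has $d$ columns.

Khmaladze (2020) forms the rotation from $\dot m_\theta$ at the true $\theta$, and assumes that the residuals equal $P\epsilon$ up to a vector of negligible norm. In that setting Theorem 1(iii) carries over at once, by the second inequality in (1). Uniformity in the design also lets us estimate the rotation, with no continuity requirement on it.

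Reserve a non-random set of $n_0$ observations for a preliminary estimator $\tilde\theta$, and restrict all vectors below to the remaining observations. Construct the $v_j$, measurably in $\tilde\theta$, from the design $\dot m_{\tilde\theta}$. Take $\delta$ and $J$ non-random and satisfying (2) with $n-n_0-d$ in place of $N$. Put
$$\hat e_j=\langle v_j,Y-m_{\tilde\theta}\rangle,\qquad \rho=m_\theta-m_{\tilde\theta}-\dot m_{\tilde\theta}(\theta-\tilde\theta).$$

**Proposition 2.** *Suppose (E) holds and $n-n_0-d\to\infty$.*

*(i) If $\|\rho\|\to0$ in probability, then statement (iii) of Theorem 1 holds.*

*(ii) This is the case if $d=o(\sqrt n)$, $n_0=\lceil n^{3/4}d^{1/2}\rceil$, $\|\tilde\theta-\theta\|^2=O_P(d/n_0)$ and $n^{-1}\|\rho\|^2\le C\|\tilde\theta-\theta\|^4$. The reserved part of the sample is then $o(n)$.*

To prove (i), note that $v_j$ is orthogonal to the columns of $\dot m_{\tilde\theta}$, so
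$$\hat e_j=\langle v_j,\epsilon\rangle+\langle v_j,\rho\rangle .$$
Given $\tilde\theta$, the design is fixed and the remaining errors keep their law. Theorem 1, being uniform in the design, applies to the first terms conditionally, and hence unconditionally. By (1), the second terms change the process by at most $\|\rho\|$. They change $\hat\sigma$ by at most $\|\rho\|/\sqrt N$.

Under the conditions of (ii), $\|\rho\|=O_P(\sqrt n\,d/n_0)=O_P(d^{1/2}n^{-1/4})$, which tends to zero. $\square$

Neither result depends on the dimension of the covariates or on convergence of $F_n$. For covariates in $\mathbb R^p$ one may take $g_j=n^{-1/2}(H_j(T_0(X_i)))_i$, where $T_0$ is the optimal transport map used by Khmaladze (2020). The null limit requires no property of this map.

## 4. The case of unequal variances

Return to the linear model. In place of (E), suppose that the errors are independent and centred, with unknown variances bounded below by $c>0$ and with uniformly bounded fourth moments.

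Let $q_i\in\mathbb R^J$ be the $i$-th row of $(v_1,\dots,v_J)$. The first $J$ new residuals have covariance matrix $\Sigma=\sum_iq_iq_i^TE\epsilon_i^2$. We estimate it by the leave-out formula of Kline, Saggio and Sølvsten (2020) and Jochmans (2018),
$$\hat\Sigma=\sum_iq_iq_i^T\,Y_i\hat\epsilon_i/P_{ii}.$$
If $\hat\Sigma$ is positive definite, let $\hat\Gamma$ be its lower triangular Cholesky factor and multiply the vector $(\hat e_j)_{j\le J}$ by $\hat\Gamma^{-1}$. Leave the other residuals unchanged.

**Proposition 3.** *If (2) holds and*
$$\tau_n=J\delta\,\frac{1+\|\mathbf X\theta\|_\infty}{\min_iP_{ii}}\to0,$$
*then the process (3), formed from these residuals, converges in distribution to $w$.*

This covers bounded regression functions with leverages bounded away from 1, so $d$ may be proportional to $n$.

For the proof, write the $(j,k)$ entry of $\hat\Sigma$ as
$$(\mathbf X\theta)^TDP\epsilon+\epsilon^TDP\epsilon,\qquad D=\operatorname{diag}(q_{ij}q_{ik}/P_{ii}).$$
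Its mean is $\Sigma_{jk}$. Its variance is at most $C(1+\|\mathbf X\theta\|_\infty^2)\|D\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\sum_i\|q_i\|^4\le4\delta^2J$, summing over $j,k$ gives
$$E\|\hat\Sigma-\Sigma\|_F^2\le C\tau_n^2/J .$$

Let $\Gamma$ be the Cholesky factor of $\Sigma$. Differentiating $\Sigma=\Gamma\Gamma^T$ shows that $\Gamma^{-1}d\Gamma$ is the lower triangular part of $\Gamma^{-1}(d\Sigma)\Gamma^{-T}$ with the diagonal halved. Hence $\Sigma\mapsto\Gamma^{-1}$ is Lipschitz in Frobenius norm on the convex set $\{\Sigma\succeq cI/2\}$, with constant $(2/c)^{3/2}$. The matrix $\hat\Sigma$ lies in this set with probability tending to 1, and $\|(\hat e_j)_{j\le J}\|=O_P(\sqrt J)$. By (1), replacing $\hat\Gamma$ with $\Gamma$ changes the process by $O_P(\tau_n)$.

After this replacement the first $J$ residuals have identity covariance matrix, and their coefficient rows $\Gamma^{-1}q_i$ have norm at most $2\delta/\sqrt c$. So any fixed number of them are asymptotically independent and standard normal. All $N$ residuals have bounded fourth moments, whence $E\max_{j\in B}|\hat e_j|\le C|B|^{1/4}$. The proof ends as for Theorem 1(iii). $\square$

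## 5. On the best attainable power

In the setting of Section 2, consider the alternatives
$$Y=\mathbf X\theta+\mu_n+\epsilon,\qquad \sup_n\|P\mu_n\|<\infty .$$
If the errors are known to be standard normal, the best test of level $\alpha$ has power $1-\Phi(z_\alpha-\|P\mu_n\|)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. A distribution free test cannot always achieve this, because the evidence may rest on a few observations. Define
$$\Delta_n(L)=\min_{\|s\|_1\le L}\|P(\mu_n-s)\|,\qquad \Delta=\lim_{L\to\infty}\liminf_{n\to\infty}\Delta_n(L).$$
For example, let $\mathbf X$ be the single column $r+(0,\dots,0,1)^T$ and let $\mu_n=r$. Then $\|P\mu_n\|^2\to1/2$, while $\Delta_n(1)=0$.

Let $\rho_{n,k}$ be the distance from $P\mu_n$ to the span of $Pg_1,\dots,Pg_k$. Call the alternative *approximable* if
$$\lim_{k\to\infty}\limsup_{n\to\infty}\rho_{n,k}=0 .$$
The usual local alternatives have this property. Suppose $F_n\to F$ weakly, and let $g_j=n^{-1/2}(\psi_j(X_i))_i$, where the $\psi_j$ are bounded, continuous and have dense span in $L_2(F)$. Sines and cosines with rational frequencies serve for every $F$. Then, whatever the matrix $\mathbf X$, all the alternatives
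$$\mu_n=n^{-1/2}(\phi(X_i))_i,\qquad \phi\text{ bounded and continuous},\tag{6}$$
are approximable.

Finally, put $h_n=\sum_{j\le J}\langle v_j,\mu_n\rangle H_j$.

**Theorem 4.** *Take any sequence of designs with $n-d\to\infty$.*

*(i) Suppose a sequence of tests has asymptotic level at most $\alpha$ for every sequence of parameters and all errors satisfying (E). Then, for standard normal errors, the lower limit of its power against $\mu_n$ is at most $1-\Phi(z_\alpha-\Delta)$.*

*(ii) Suppose (E) and (2) hold and the alternative is approximable. Then $(h_n)$ is relatively compact in $L_2[0,1]^p$, and*
$$\hat w_{n,e}(x)-\int_{z\le x}h_n(z)\,dz$$
*converges in distribution to $w$. Moreover, for every $L\ge0$,*
$$\Delta_n\big(\sqrt J\,\delta^{-1}\|P\mu_n\|\big)-2\rho_{n,J}\ \le\ \|h_n\|\ \le\ \Delta_n(L)+2\delta L.\tag{7}$$

*(iii) In the setting of (ii), there is $\ell_n\to\infty$ such that $\liminf_n\|h_n\|=\Delta$ whenever $\sqrt J/\delta\le\ell_n$. A test based on a linear functional of $\hat w_{n,e}$ then attains the bound in (i). A single sequence $\ell_n$ serves for all the alternatives (6).*

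To prove (i), we hide a shift inside a centred error, as in Bahadur and Savage (1956). Fix $L>0$ and $0<\eta<1-\alpha$, and let $s$ attain $\Delta_n(L)$. Put $\eta_i=\eta|s_i|/L$. Let $\xi_i$ be independent variables with $\xi_i=0$ if $s_i=0$, and otherwise
$$\xi_i=\begin{cases}s_i&\text{with probability }1-\eta_i,\\ -s_i(1-\eta_i)/\eta_i&\text{with probability }\eta_i.\end{cases}$$
Then $E\xi_i=0$, $|\xi_i|\le L/\eta$ and $\sum_iE\xi_i^2\le L^2/\eta$. The vector $\xi$ differs from $s$ with probability at most $\eta$.

For an independent standard normal vector $\epsilon$, the errors $\epsilon+\xi$ satisfy (E). Therefore
$$Y=\mathbf X\theta+(I-P)(\mu_n-s)+\epsilon+\xi$$
obeys the null hypothesis. Its law is within total variation distance $\eta$ of the normal law with identity covariance and mean $\mathbf X\theta+(I-P)(\mu_n-s)+s$. Under this normal law the test thus rejects with probability at most $\alpha+\eta+o(1)$.

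The mean under the alternative differs from this mean by $P(\mu_n-s)$. By the Neyman–Pearson lemma, the power is at most
$$1-\Phi\big(z_{\alpha+\eta}-\Delta_n(L)\big)+o(1).$$
Take the lower limit in $n$, and then let $\eta\to0$ and $L\to\infty$.

To prove (ii), write the process as
$$\sum_{j\le N}\langle v_j,\epsilon\rangle S_j+\int_{z\le\,\cdot}h_n(z)\,dz+\sum_{J<j\le N}\langle v_j,\mu_n\rangle S_j .$$
The first term converges to $w$ by Theorem 1. By (1), the last is bounded by $\|P\mu_n\|\sum_{B\text{ after }J}|B|^{-1/2}$, which tends to zero.

Let $k\le J$ be a block end. The projections of the first $k$ columns of $G$ span a space containing $Pg_1,\dots,Pg_k$. By Lemma 1(ii), and because Lemma 2 was applied within blocks, this space is orthogonal to every $v_j$ with $k<j\le J$. Hence
$$\sum_{k<j\le J}\langle v_j,\mu_n\rangle^2\le\rho_{n,k}^2 .$$
Since also $\|h_n\|\le\|P\mu_n\|$, the sequence $(h_n)$ is relatively compact.

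For (7), note that $\|h_n\|=\|Q^T\mu_n\|$. By Lemma 1(i), for every $s$,
$$\|Q^T\mu_n\|\le\|P(\mu_n-s)\|+\|Q^Ts\|\le\|P(\mu_n-s)\|+2\delta\|s\|_1,$$
which gives the upper bound. For the lower bound, choose $g$ in the column space of $G$ so that $Pg$ is the projection of $P\mu_n$ on the column space of $PG$. Then $\|Pg\|\le\|P\mu_n\|$ and $\|P(\mu_n-g)\|\le\rho_{n,J}$. With $s$ from Lemma 1(iii),
$$\|Q^T\mu_n\|\ge\|Q^Tg\|-\rho_{n,J}\ge\|P(g-s)\|-\rho_{n,J}\ge\|P(\mu_n-s)\|-2\rho_{n,J}.$$

To prove (iii), observe that $\Delta_n(L)$ is non-increasing in $L$. So for each integer $L\ge1$ we have $\Delta_n(L)\ge\Delta-1/L$ for all large $n$. A diagonal choice gives $L_n\to\infty$ with $\liminf_n\Delta_n(L_n)\ge\Delta$. Take $\ell_n=L_n/(1+\sup_k\|P\mu_k\|)$. Since $\rho_{n,J}\to0$ and $\delta\to0$, the two sides of (7) yield $\liminf_n\|h_n\|=\Delta$.

The statistic $\|h_n\|^{-1}\int h_n\,d\hat w_{n,e}$ equals $\|h_n\|+\langle b,\epsilon\rangle$ under the alternative and $\langle b,\epsilon\rangle$ under the null, where $\|b\|=1$ and $\|b\|_\infty\le2\delta$. (If $h_n=0$, use $\hat e_1$.) Rejecting when it exceeds $z_\alpha$ has asymptotic level $\alpha$ and power $1-\Phi(z_\alpha-\|h_n\|)+o(1)$.

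For the last assertion, take a countable set of bounded continuous functions $\phi$ which is dense in $L_2(F)$. Choose $\ell_n\to\infty$ that is eventually below the sequence belonging to each of them. Both $\Delta$ and $\liminf_n\|h_n\|$ are 1-Lipschitz in $\phi$ for the $L_2(F)$ norm, so their equality extends to all of (6). $\square$

For linear statistics, validity under i.i.d. errors alone already forces the bound $\Delta$. Let $b_n\in V$ be unit vectors such that $\langle b_n,\epsilon\rangle$ is asymptotically standard normal for i.i.d. random signs. These sums are uniformly sub-Gaussian, so their fourth moments $3-2\sum_ib_{ni}^4$ tend to 3. Hence $\|b_n\|_\infty\to0$, and
$$|\langle b_n,\mu_n\rangle|\le\Delta_n(L)+L\|b_n\|_\infty=\Delta_n(L)+o(1).$$
Thus no other rotation with a Brownian limit can retain a larger signal.

The theorem also applies to omnibus tests. Under (iii), if $\Delta>0$, the lower limit of the power of the Kolmogorov–Smirnov test based on $\|\hat w_{n,e}\|_\infty$ exceeds $\alpha$. Indeed, every subsequential limit of the process is $w+f$, where $f\neq0$ is the integral of an $L_2$ function. If $A$ is the closed acceptance ball, the function $t\mapsto\Pr(w+tf\in A)$ is even, log-concave (Borell, 1974), analytic by the Cameron–Martin formula, and vanishes at infinity. It therefore decreases strictly for $t>0$. If $\Delta=0$, part (i) shows that no test valid under (E) has this property.

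Often nothing at all is lost, because
$$\Delta_n(L)^2\ge\|P\mu_n\|^2-2L\|P\mu_n\|_\infty .$$
By (7), $\|h_n\|=\|P\mu_n\|+o(1)$ as soon as $\sqrt J\,\delta^{-1}\|P\mu_n\|_\infty\to0$. For the alternatives (6),
$$\|P\mu_n\|_\infty\le\sup|\phi|\,\big(n^{-1/2}+\max_i(1-P_{ii})^{1/2}\big),$$
so vanishing leverages suffice, with an explicit choice of $\delta$ and $J$.

Large leverages need not cause a loss either. Let $\mathbf X$ have i.i.d. standard normal entries, independent of the $X_i$, and let $d\ge1$ be arbitrary subject to $N\to\infty$. Keep the list $(g_j)$ used for (6) and take $\mu_n=N^{-1/2}(\phi(X_i))_i$. By rotation invariance, for any fixed vector $a$,
$$Pa=\beta a+\sqrt{\beta(1-\beta)}\,\|a\|\,\omega,$$
where $\beta$ has the Beta$(N/2,d/2)$ law and $\omega$ is uniform on the unit sphere orthogonal to $a$.

Since $n\beta/N\to1$ in probability, applying this to $\phi$ and to $\phi-\sum_{j\le k}c_j\psi_j$ gives $\|P\mu_n\|^2\to\int\phi^2dF$ and $\rho_{n,J}\to0$ in probability. It also gives $\|P\mu_n\|_\infty=O_P(\sqrt{\log n/n})$. The default choice after (2) has $\sqrt J/\delta\le N^{3/8}$, so $\|h_n\|^2\to\int\phi^2dF$ in probability. Alternatives at distance $(n-d)^{-1/2}$ thus keep their full normal-theory information, even when $d/n\to1$.

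These gains have a cost: the rotation takes more computation than a product of $d$ reflections, and it has two tuning constants. The optimality proved here concerns linear models under (E), either at normal errors or among linear statistics. We do not claim that the growth conditions of Sections 3 and 4 are the weakest possible.

## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* **37**.

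Ciesielski, Z. (1961). Hölder conditions for realizations of Gaussian processes. *Trans. Amer. Math. Soc.* **99**.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2014). Uniform sampling for matrix approximation. arXiv:1408.5099.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**.

Jochmans, K. (2018). Heteroskedasticity-robust inference in linear regression models with many covariates. arXiv:1809.06136.

Kaiser, H. F. (1958). The varimax criterion for analytic rotation in factor analysis. *Psychometrika* **23**.

Khmaladze, E. V. (2020). Distribution free testing for linear regression. Extension to general parametric regression. arXiv:2002.02594.

Khmaladze, E. V. and Koul, H. L. (2004). Martingale transforms goodness-of-fit tests in regression models. *Ann. Statist.* **32**.

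Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12**.

Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* **88**.

Peterlin, J. (2026). Asymptotic calibration of projected residual processes in multilevel linear mixed models. arXiv:2611.40802.

Stute, W., Thies, S. and Zhu, L.-X. (1998). Model checks for regression: an innovation process approach. *Ann. Statist.* **26**.

Tan, F., Guo, X. and Zhu, L. (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. arXiv:2201.12537.

Tan, F., Tang, S. and Zhu, L. (2026). Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.

Theil, H. (1965). The analysis of disturbances in regression analysis. *J. Amer. Statist. Assoc.* **60**.
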